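# Delay Thresholds for Generic Convergence of Monotone Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic stability of an equilibrium of a monotone system is known to survive every continuous delay with $t-\tau(t)\to\infty$. We ask whether the main global property of such systems, convergence of the generic bounded solution, survives as well. For delays whose derivative has finite total variation on a half-line, including all concave delays, we give an exact answer. Every locally Lipschitz monotone system is generically convergent, for all but countably many values of an additive constant input, if and only if $\int_0^\infty(1+\tau)^{-2}dt=\infty$. If the integral is finite, every bistable switch with a monostable open loop oscillates for an interval of inputs and an open set of initial functions, provided the initial time is large. The positive result also covers finitely many delays with $\dot\tau=o(t^{-1/2})$. It fails for every nonconstant periodic delay with $t-\tau(t)$ strictly increasing. Finally, for $C^1$ irreducible systems and concave delays of order $o(\log t)$, no input has to be excluded. This is false for $\tau=c\log t$, however small $c>0$ is.

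## I. Introduction

A dynamical system is monotone if ordered initial conditions produce ordered solutions. Excitatory neural networks, cooperative populations and biochemical positive feedback loops have this property. Many of them work as switches and therefore have several stable equilibria [10]. The central result on their global behavior is Hirsch's generic convergence theorem [2], [3]; see also Smith's monograph [4].

Near a stable equilibrium, the effect of delays is well understood. Extending results for linear and homogeneous systems (see, *e.g.*, [11]), Feyzmahdavian, Besselink and Johansson [1] used max-separable Lyapunov functions to prove that asymptotic stability is preserved by every continuous delay satisfying $t-\tau(t)\to\infty$. The delay may be unbounded and may vary arbitrarily fast.

Much less is known away from the equilibria. Generic convergence has been established for autonomous equations with bounded delays [5]–[8]. Those proofs use a strongly order-preserving semiflow, or a close substitute, and a time-varying delay does not generate a semiflow. For smooth, strongly monotone, time-periodic systems, generic solutions approach cycles, which need not be equilibria [9]. We are not aware of an earlier generic convergence theorem for delays that grow without bound.

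This paper determines, within a class containing the usual unbounded delays, when the delay insensitivity found in [1] extends to the global dynamics. It makes four contributions.

First, we prove generic convergence for delays that we call *calm*. The system need not be smooth or irreducible, and nothing is assumed about its equilibria. In exchange, countably many values of an additive constant input are excluded.

Second, if $\dot\tau$ has finite total variation on a half-line, we show that this conclusion holds for all monotone systems exactly when $\int_0^\infty(1+\tau)^{-2}dt$ diverges. It thus holds for $\tau=\sqrt{t\log t}$, and fails for $\tau=\sqrt t\log t$ and for proportional delays.

Third, we show that no nonconstant periodic delay with $t-\tau(t)$ strictly increasing has this property, however small its amplitude.

Fourth, we locate the growth rate at which exceptional inputs appear. For $C^1$ irreducible systems and concave delays there are none if $\tau=o(\log t)$, while a scalar system can have one if $\tau=c\log t$.

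Section II states the problem. Section III presents the convergence theorem, and Section IV the thresholds. Section V gives applications, and Section VI concludes. The theorems are proved in the Appendix.

*Notation.* For vectors, $x\le y$ ($x<y$) means $x_i\le y_i$ ($x_i<y_i$) for all $i$, and $[p,q]$ is the box $\{x\mid p\le x\le q\}$. Inequalities between functions are pointwise. Maxima, minima, and upper and lower limits of vectors are componentwise. The maximum norm is $\|\cdot\|$, and $\mathbf 1$ is the vector of ones.

## II. Problem Statement and Preliminaries

Write $\sigma(t)=t-\tau(t)$ and $\underline\sigma(t)=\min_{s\ge t}\sigma(s)$. Thus $\underline\sigma(t)$ is the oldest time that is still read from time $t$ on. Consider

$$
\begin{cases}\dot x(t)=g\bigl(x(t),x(\sigma(t))\bigr)+b\mathbf 1,& t\ge t_0,\\ x(t)=\varphi(t),& t\in[\underline\sigma(t_0),t_0],\end{cases}\tag{1}
$$

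where $t_0\ge0$, the initial function $\varphi$ is continuous, and $b\in\mathbb R$ is a constant input. We denote the solution by $x(t,\varphi,b)$ and set $f(x)=g(x,x)$.

### A. Preliminaries on Monotone Systems with Delays

The following assumptions, taken from [1], hold throughout.

**Assumption 1.** The delay $\tau:\mathbb R_+\to\mathbb R_+$ is continuous, and $\sigma(t)\to\infty$.

**Assumption 2.** The map $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ is locally Lipschitz, and
$$x'\le x,\quad x_i'=x_i,\quad y'\le y\quad\Longrightarrow\quad g_i(x',y')\le g_i(x,y).$$

Systems on $\mathbb R^n_+$ are included by replacing both arguments of $g$ with their positive parts.

**Proposition 1** ([4, Theorem 5.1.1])**.** *Let $x$ and $y$ satisfy the equation in (1) with $\le$ and $\ge$, respectively. If $x\le y$ on the initial interval, then $x\le y$ as long as both exist.*

In particular, solutions are nondecreasing in $\varphi$ and $b$. Moreover, if $f(q)+b\mathbf 1\le0$ and $x\le q$ on $[\underline\sigma(t_1),t_1]$, then $x\le q$ for all $t\ge t_1$. The same holds for lower bounds.

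The next result is [1, Theorems 1 and 2 and test T3], applied to $x-e$ and to $e-x$.

**Proposition 2** ([1])**.** *Let $e$ be an asymptotically stable equilibrium of $\dot x=f(x)+b\mathbf 1$. There are $p<e<q$, arbitrarily close to $e$, with $f(p)+b\mathbf 1>0>f(q)+b\mathbf 1$, such that for every delay and initial time, every solution of (1) with initial function in $[p,q]$ converges to $e$.*

### B. Preliminaries on Generic Convergence

**Definition 1.** For given $\tau$, $t_0$ and $b$, system (1) is *generically convergent* if the following holds. In every family of initial functions $\varphi_s$, indexed by a real interval, with $\varphi_s<\varphi_{s'}$ for $s<s'$, at most countably many members produce a solution that is bounded and does not converge.

By Assumption 1, the limit of a convergent solution is an equilibrium. We obtain generic convergence from the ordering of limit sets:

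$$
\limsup_{t\to\infty}x(t,\varphi,b)\le\liminf_{t\to\infty}x(t,\psi,b)\quad\text{whenever }\varphi<\psi\text{ and both solutions are bounded.}\tag{2}
$$

Indeed, under (2) and for fixed $i$, the open intervals $(\liminf x_i,\limsup x_i)$ belonging to different bounded solutions in the family are disjoint. Only countably many of them can be nonempty. This counting argument goes back to Hirsch [2], [3].

### C. Main Goals

We aim $(i)$ to find conditions on the delay alone that guarantee generic convergence, and $(ii)$ to show that these conditions are sharp.

## III. Convergence of Monotone Systems with Calm Delays

A delay is calm if it occasionally stays close, for a sufficiently long time, to a function whose slope barely changes.

**Definition 2.** The delay $\tau$ is *calm* if, for every $\varepsilon>0$, there are an interval $[S,T]$ with $\underline\sigma(T)>S$ and a $C^2$ function $r:[S,T]\to\mathbb R_+$ such that

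$$
\max_{[S,T]}|\tau-r|\le\varepsilon,\qquad \int_S^T|\ddot r|\,dt\le\varepsilon,\qquad \int_S^{\underline\sigma(T)}\frac{dt}{(1+r)^2}\ge\frac1\varepsilon .\tag{3}
$$

**Theorem 1.** *Suppose that $\tau$ is calm, and fix $t_0$. Then the following statements hold.*

1. *If $b<b'$, $\varphi\le\psi$, and $x(\cdot,\varphi,b)$ and $x(\cdot,\psi,b')$ are bounded, then there is a constant vector $w$ such that*
$$x(t,\varphi,b)\le w\le x(t,\psi,b')\quad\text{for all large }t.$$
2. *For all $b$ outside a countable set, (2) holds and (1) is generically convergent.*
3. *If $f$ is $C^1$, then for almost every $b$ for which all solutions are bounded, the initial functions whose solutions converge to an equilibrium $e$ with $Df(e)$ Hurwitz form an open and dense set.*

*Proof.* See Appendix A. ∎

The exceptional set in statement 2) depends on $g$, $\tau$ and $t_0$, but not on the initial function.

**Example 1.** Let $\tau$ be bounded, and suppose that for every $\varepsilon>0$ it varies by at most $\varepsilon$ on some interval of length $1/\varepsilon$. Taking $r$ constant shows that $\tau$ is calm. Between these intervals it may vary arbitrarily fast.

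**Remark 1.** The proof compares one solution with a widening family of time shifts of another. This adapts the sliding method of Berestycki and Nirenberg [12], and the exchange of a small vertical margin for a shift used by Fife and McLeod [13]. The difficulty is that (1) has no shift symmetry, while the shifts must grow to many times the length of the delay. Lemma 1 constructs approximate symmetries of that size. They yield constant sub- and supersolutions of the kind used in [1], which confine the solutions for all later times.

## IV. Thresholds for the Delay

Call $\tau$ *regular* if, on some half-line, it is Lipschitz and its derivative has finite total variation. All eventually concave delays are regular. To describe what happens beyond the threshold, we use the following class of systems.

**Definition 3.** The map $g$ is a *switch* if there are a box $[p,q]$ and interior points $w^-,w^+$ of it such that:

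1. $f(p)>0>f(q)$;
2. $f(w^-)<0<f(w^+)$ and $w^+\not\le w^-$;
3. each of the open-loop systems $\dot z=g(z,w^\pm)$ has only one equilibrium in $[p,q]$.

By Proposition 2, condition 2) can be met whenever $\dot x=f(x)$ has two asymptotically stable equilibria in the interior of the box. Condition 3) holds if the open loop has a static characteristic in the sense of [10].

**Theorem 2.** *For a regular delay, the following statements are equivalent.*

1. $\displaystyle\int_0^\infty\frac{dt}{(1+\tau(t))^2}=\infty$.
2. *The delay is calm.*
3. *For every $g$ satisfying Assumption 2 and every $t_0$, system (1) is generically convergent for all but countably many $b$.*

*If they fail, then for every switch there is $b_0>0$ such that, for all $|b|\le b_0$ and all sufficiently large $t_0$, a nonempty open set of initial functions produces bounded solutions that do not converge.*

*Proof.* See Appendix B. ∎

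The integral has a simple interpretation. Suppose a pulse circulates in the delay loop. In each round trip, its two edges drift relative to each other by an amount of order one, which is a fraction $1/\tau$ of the loop. There are $dt/\tau$ round trips in time $dt$. The pulse can survive if the total relative drift $\int dt/\tau^2$ is finite.

**Example 2.** The system
$$\dot x(t)=-x(t)+\tanh\bigl(2x(t-\tau(t))\bigr)+b$$
is a switch, with $[p,q]=[-2,2]$ and $w^\pm=\pm\frac12$. For small $|b|$, its two stable equilibria remain asymptotically stable under every delay, by Proposition 2. Let $\tau(t)=\sqrt t\,(\log t)^\alpha$ for large $t$. If $\alpha\le\frac12$, the system is generically convergent for all but countably many $b$. If $\alpha>\frac12$, it has an open set of oscillating solutions for all small $|b|$ and large $t_0$.

Growth is not the only obstruction, and regularity cannot be dropped from Theorem 2.

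**Theorem 3.** *Let $\tau$ be periodic, with $\sigma$ strictly increasing. Then statement 3) of Theorem 2 holds if and only if $\tau$ is constant. If $\tau$ is not constant, there is a $g$ for which generic convergence fails for every $t_0$ and all sufficiently small $|b|$.*

*Proof.* See Appendix C. ∎

It remains to ask whether any input has to be excluded. The answer changes at a much lower growth rate.

**Theorem 4.** *The following statements hold.*

1. *Let $g$ be $C^1$, with $D_xg+D_yg$ irreducible at every point (no irreducibility is required if $n=1$). Suppose that $\tau(t)=o(\log t)$ and that, for large $t$, the delay is Lipschitz with $0\le\dot\tau\le\frac12$. Then (2) holds, and (1) is generically convergent, for every $b$ and $t_0$.*
2. *Let $c>0$ and $\tau(t)=c\log t$ for large $t$. There is a smooth scalar $g$ satisfying Assumption 2 for which generic convergence fails at $b=0$, for all sufficiently large $t_0$.*

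*Proof.* See Appendix D. ∎

Every concave delay of order $o(\log t)$ meets the conditions in statement 1).

**Remark 2.** Several ingredients have precedents. The distortion estimate in Appendix B is Denjoy's classical argument. The importance of mode locking of $\sigma$, which drives Theorem 3, was identified by Otto, Müller and Radons [15]. Theorem 4.1 uses the contraction of ratios by positive linear maps [17], applied to the velocity of a solution; see [16] for this viewpoint on cooperative systems. Theorem 4.2 exploits the exponentially weak interaction of transition layers, which causes metastability for large constant delays [14].

## V. Applications of the Main Results

### A. Networks with several slowly varying delays

Consider

$$
\dot x(t)=g\bigl(x(t),x(t-\tau_1(t)),\dots,x(t-\tau_d(t))\bigr)+b\mathbf 1,\tag{4}
$$

where $g$ satisfies Assumption 2 with $y$ standing for all the delayed arguments. Let $\bar\tau=\max_j\tau_j$ and $\sigma_j(t)=t-\tau_j(t)$.

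**Corollary 1.** *Suppose that the delays are locally Lipschitz and that $(1+\bar\tau)\dot\tau_j\to0$ for each $j$. Then statements 1) and 2) of Theorem 1 hold for (4). In particular, they hold if $\dot\tau_j=o(t^{-1/2})$ for each $j$.*

*Proof.* Appendix A uses calmness only through Lemma 1. Its proof of statements 1) and 2) therefore applies once the conclusions of that lemma hold for all $\sigma_j$ with a common function $m$. Given $\eta$ and $K$, take $t_1$ large and set
$$R=1+\bar\tau(t_1),\qquad \ell=2R,\qquad m(t)=\frac{\eta\max\{t-t_1,0\}}{4R},\qquad t_*=t_1+\frac{16KR^2}{\eta}.$$
The derivative of $(1+\bar\tau)^2$ tends to zero. Hence, for large $t_1$, we have $R/2\le1+\bar\tau\le2R$ and $|\dot\tau_j|\le\eta/(8KR)$ on $[t_1,t_*+4KR]$. For $t\in[t_1,t_*]$ and $|s-t|\le m(t)\le4KR$, this gives
$$|\sigma_j(s)-\sigma_j(t)|\le m(t)+\eta/2\le m(\sigma_j(t))+\eta.$$
The remaining conclusions hold because $m(t_*)=2K\ell$ and each $\sigma_j$ eventually increases to infinity. Finally, $\dot\tau_j=o(t^{-1/2})$ for all $j$ implies $\bar\tau=o(t^{1/2})$. ∎

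By Theorem 2, applied to $\tau=t^\alpha$ with $\frac12<\alpha<1$, the exponent $\frac12$ cannot be lowered.

### B. Excitatory networks

**Corollary 2.** *Let $g(x,y)=-x+F(y)$, where $F$ is bounded, $C^1$ and order-preserving. Suppose that $\dot x=-x+F(x)$ has at least two asymptotically stable equilibria, and let $\tau$ be regular.*

1. *If $\int_0^\infty(1+\tau)^{-2}dt=\infty$, then for every $t_0$ and almost every $b$, an open and dense set of initial functions leads to asymptotically stable equilibria.*
2. *Otherwise, for all large $t_0$ and all small $|b|$, a nonempty open set of initial functions leads to nonconvergent solutions.*

*Proof.* All solutions are bounded. Moreover, $g$ is a switch on any cube $[-R\mathbf 1,R\mathbf 1]$ with $R>\sup\|F\|$. Apply Theorems 1 and 2. ∎

## VI. Conclusions

Delays that cannot affect local stability can still change the global behavior of a monotone system. For regular delays, generic convergence at all but countably many inputs is governed exactly by the divergence of $\int(1+\tau)^{-2}dt$. For $C^1$ irreducible systems with concave delays, exceptional inputs are absent below logarithmic growth and can occur at logarithmic growth. For arbitrary continuous delays we have shown only that calmness is sufficient, and an exact criterion remains open.

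## Appendix

We begin with a lemma about the delay alone. It produces a band around the diagonal of the $(t,s)$-plane that opens slowly, is almost preserved by $\sigma$, and becomes many delays wide.

**Lemma 1.** *Let $\tau$ be calm. Let $t_0\ge0$, let $\eta\in(0,1)$, and let $K$ be a positive integer. There are $t_*>t_1>t_0$, $\ell\ge1$, and an $\eta$-Lipschitz function $m:(-\infty,t_*]\to\mathbb R_+$ vanishing on $(-\infty,t_1]$, with the following properties.*

(a) *If $t\in[t_1,t_*]$ and $|s-t|\le m(t)$, then $\sigma(s)>t_0$ and*
$$|\sigma(s)-\sigma(t)|\le m(\sigma(t))+\eta.\tag{5}$$

(b) *On $W=[t_*-K\ell,t_*]$, we have $m\ge K\ell$ and $\tau\le\ell$.*

(c) *For all $t\ge t_*$, we have $\sigma(t)\ge t_*-\ell$.*

*Proof.* Put $\Lambda=4K$. Take $\varepsilon\le\eta/(100\Lambda)$, to be decreased once more below, and take $[S,T]$ and $r$ as in (3). Let $\rho=1+r$, so that $0\le\rho-\tau\le2$ on $[S,T]$.

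We have $|\dot\rho|\le2\varepsilon$. Otherwise, the second condition in (3) would give $|\dot\rho|>\varepsilon$ throughout $[S,T]$. A change of variable would then yield $\int_S^T\rho^{-2}dt<1/\varepsilon$, contradicting the third condition.

Write $N_k(t)=[t-k\rho(t),t+k\rho(t)]$. On $N_{5\Lambda}(t)\cap[S,T]$,

$$0.9\,\rho(t)\le\rho\le1.1\,\rho(t).\tag{6}$$

For $|\xi|\le5\Lambda$, the map $t\mapsto t+\xi\rho(t)$ has derivative in $[0.9,1.1]$.

Let $J=[\max\{S,t_0\},\underline\sigma(T)]$. The points $t\in J$ with $N_{5\Lambda}(t)\not\subset J$ form two end pieces of $J$. By (6), each contributes at most $7\Lambda$ to $\int_J\rho^{-2}dt$. For small $\varepsilon$, the remaining points therefore form an interval $[t_1,t_2]$ with $t_1>t_0$ and

$$\int_{t_1}^{t_2}\rho^{-2}dt\ge\frac1\varepsilon-t_0-14\Lambda.\tag{7}$$

*Construction of $m$.* On the interval of times $t$ for which $N_{3\Lambda}(t)\subset[S,T]$, define
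$$V(t)=\int_{-3\Lambda}^{3\Lambda}\int_S^{t+\xi\rho(t)}|\ddot r(u)|\,du\,d\xi,\qquad a(t)=\frac\eta8\int_{t_1}^t\rho^{-2}du-8\Lambda V(t).$$
Then $0\le V\le6\Lambda\varepsilon$, and differentiation gives

$$\frac12\int_{N_{3\Lambda}(t)}|\ddot r|\,du\le\rho(t)\dot V(t)\le2\varepsilon.\tag{8}$$

We have $a(t)\le0$ for $t\le t_1$. By (7), we can choose $\varepsilon$ so small that $a(t_2)>\Lambda$. Let $t_*$ be the first time at which $a=\Lambda$. Set $m=\rho\max\{a,0\}$ on $[t_1,t_*]$ and $m=0$ before $t_1$. Where $m>0$, (8) gives
$$|\dot m|\le2\Lambda\varepsilon+\eta/8+16\Lambda\varepsilon\le\eta.$$
Hence $m$ is $\eta$-Lipschitz.

*Property (a).* Let $t\in[t_1,t_*]$ and $|s-t|\le m(t)$. Then $s\in N_\Lambda(t)$, so $\sigma(s)\ge t-(\Lambda+1.1)\rho(t)>t_0$. If $m(t)=0$, then (5) is trivial. Assume therefore that $0<a(t)\le\Lambda$, and put
$$\beta=\dot r(t),\qquad\omega=\int_{N_\Lambda(t)}|\ddot r|\,du\le\varepsilon.$$
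On $N_\Lambda(t)$, which contains $s$ and $\sigma(t)$, we have $|\dot r-\beta|\le\omega$. Consequently,
$$|\sigma(s)-\sigma(t)|\le(1-\beta+\omega)\,a(t)\rho(t)+2\varepsilon$$
and
$$\rho(\sigma(t))\ge\rho(t)-(\beta+\omega)\tau(t)\ge(1-\beta-\omega)\rho(t)-6\varepsilon.$$
Combining these inequalities gives

$$|\sigma(s)-\sigma(t)|\le a(t)\rho(\sigma(t))+2\Lambda\omega\rho(t)+8\Lambda\varepsilon.\tag{9}$$

For $u\in[\sigma(t),t]$, (6) shows that $N_\Lambda(t)\subset N_{3\Lambda}(u)\subset N_{5\Lambda}(t)$. Thus $a(u)$ is defined, and $\rho(u)\dot V(u)\ge\omega/2$ by (8). Integrating $\dot a$ over $[\sigma(t),t]$, and using (6) and $\tau(t)\le\rho(t)$, we obtain

$$\rho(\sigma(t))\bigl(a(t)-a(\sigma(t))\bigr)\le\eta/2-2\Lambda\omega\tau(t).\tag{10}$$

Since $\rho a\le m$ and $\rho-\tau\le2$, inequalities (9) and (10) yield
$$|\sigma(s)-\sigma(t)|\le m(\sigma(t))+\eta/2+12\Lambda\varepsilon,$$
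which implies (5).

*Properties (b) and (c).* Let $\ell=2\rho(t_*)$. Then $m(t_*)=2K\ell$, so $m\ge K\ell$ on $W$. By (6), $\tau\le\rho\le\ell$ there. For $t\in[t_*,T]$, we have $\sigma(t)\ge t-\rho(t)\ge t_*-\rho(t_*)$. For $t\ge T$, we have $\sigma(t)\ge\underline\sigma(T)\ge t_*$. ∎

### A. Proof of Theorem 1

*Statement 1).* Let $\delta=(b'-b)/2$ and
$$x=x(\cdot,\varphi,b),\qquad z=x(\cdot,\varphi,b+\delta),\qquad y=x(\cdot,\psi,b').$$
By Proposition 1, $x\le z\le y$, so all three lie in a compact box. Choose $L\ge\max\{1,\delta\}$ bounding the side lengths of this box, the Lipschitz constant of $g$ on it, and the derivatives of the three solutions for $t\ge t_0$. Choose an integer $k_0$ such that
$$\kappa:=nL/k_0<\delta/(3L).$$
Apply Lemma 1 with $K=2k_0+1$ and $\eta=\delta/(4L^2)$. Note that $W\subset(t_1,t_*]$, since $m>0$ on $W$.

We first show that

$$x(s)\le z(t)\quad\text{and}\quad z(s)\le y(t)\qquad\text{for all }s,t\in W.\tag{11}$$

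The two inequalities have the same proof, so we treat the second. By Lemma 1(b), it suffices to show that
$$D(t,\lambda):=y(t)-z\bigl(t+\lambda m(t)\bigr)>0\qquad\text{for }t\in[t_1,t_*],\ |\lambda|\le1.$$
This holds at $t_1$. Indeed, $y_i(t_1)=z_i(t_1)$ would give $\dot y_i(t_1)-\dot z_i(t_1)\ge\delta$ by Assumption 2, and hence $y_i<z_i$ just before $t_1$.

Suppose that $t\in(t_1,t_*]$ is the first time at which $D_i(t,\lambda)=0$ for some $i$ and $\lambda$. Put $s=t+\lambda m(t)$. Then $z(s)\le y(t)$, with equality in component $i$. By (5), there is $s'$ between $\sigma(s)$ and $\sigma(t)$ with
$$|s'-\sigma(t)|\le m(\sigma(t)),\qquad|s'-\sigma(s)|\le\eta.$$
We have $z(s')\le y(\sigma(t))$. This follows from the choice of $t$ if $\sigma(t)\ge t_1$, and from $z\le y$ otherwise. Since $s'$ and $\sigma(s)$ exceed $t_0$, we also have $\|z(s')-z(\sigma(s))\|\le L\eta$. Assumption 2 now gives
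$$g_i\bigl(z(s),z(\sigma(s))\bigr)\le g_i\bigl(z(s),z(s')\bigr)+L^2\eta\le g_i\bigl(y(t),y(\sigma(t))\bigr)+L^2\eta.$$
Thus $\dot y_i(t)-\dot z_i(s)\ge\delta-L^2\eta$. As $m$ is $\eta$-Lipschitz, for small $h>0$,
$$D_i(t-h,\lambda)\le-h(\delta-L^2\eta-L\eta)+o(h)<0.$$
This contradicts the choice of $t$ and proves (11).

Next, we extract a constant subsolution from $z$. For $1\le k\le K$, let $M^k$ be the componentwise maximum of $z$ over $[t_*-k\ell,t_*]$. The sequence $M^1\le M^3\le\dots\le M^K$ has $k_0$ increments, whose components add up to at most $nL$. Hence, for some $k$,
$$M:=M^{k+2}\le M^k+\kappa\mathbf 1.$$

Fix $i$, and choose $s_0\in[t_*-k\ell,t_*]$ with $z_i(s_0)=M_i^k$. Let $s$ maximize $z_i(s)+2\kappa(s-s_0)$ over $[s_0-1,s_0]$. This function equals $M_i^k$ at $s_0$ and is at most $M_i^k-\kappa$ at $s_0-1$. Therefore $s>s_0-1$, and
$$\dot z_i(s)\ge-2\kappa,\qquad z_i(s)\ge M_i-\kappa.$$
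Since $\ell\ge1$ and $\tau(s)\le\ell$, both $z(s)$ and $z(\sigma(s))$ are bounded above by $M$. Raising the $i$th component of $z(s)$ to $M_i$ and applying Assumption 2, we find
$$-2\kappa\le\dot z_i(s)\le f_i(M)+L\kappa+b+\delta.$$
It follows that $f(M)+b'\mathbf 1\ge(\delta-3L\kappa)\mathbf 1>0$.

By (11), $y\ge M$ on $W$. By Lemma 1(c), $W$ contains $[\underline\sigma(t_*),t_*]$. Proposition 1 therefore gives $y(t)\ge M\ge z(t_*)$ for all $t\ge t_*$.

The same argument with minima in place of maxima gives a vector $M'\le z(t_*)$ with $f(M')+b\mathbf 1<0$ and $x\le M'$ on $W$. Hence $x(t)\le z(t_*)$ for all $t\ge t_*$. This proves statement 1) with $w=z(t_*)$.

*Statement 2).* For an initial function $\chi$, let $\mathcal N_\chi$ be the set of inputs for which the solution from $\chi$ is bounded and does not converge. By statement 1) and the counting argument following (2), $\mathcal N_\chi$ is countable. Let $Q$ be a countable dense set of initial functions, and let $\mathcal N=\bigcup_{\chi\in Q}\mathcal N_\chi$.

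Suppose that $b\notin\mathcal N$ and that $\varphi<\psi$ have bounded solutions. Choose $\chi\in Q$ with $\varphi<\chi<\psi$. Its solution lies between the other two, so it is bounded and hence convergent. Its limit lies between the two sides of (2), which proves (2).

*Statement 3).* For $\chi\in Q$, the inputs giving a bounded solution form an interval. On it, $e_\chi(b)=\liminf_t x(t,\chi,b)$ is nondecreasing and hence differentiable almost everywhere. Outside $\mathcal N_\chi$, we have $f(e_\chi(b))=-b\mathbf 1$. Thus, for almost every $b$ in this interval,
$$Df(e_\chi(b))\,e_\chi'(b)=-\mathbf 1,\qquad e_\chi'(b)\ge0.$$
Since $Df$ is Metzler, these relations force $e_\chi'(b)>0$, and $Df(e_\chi(b))$ is Hurwitz [1, Proposition 3]. Discarding the countably many null sets indexed by $Q$ proves density.

For openness, consider a solution converging to an equilibrium with Hurwitz Jacobian. For large $t$, it lies in the interior of the box of Proposition 2 throughout $[\underline\sigma(t),t]$. By continuous dependence, so do the solutions from nearby initial functions, and they converge to the same equilibrium. ∎

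### B. Proof of Theorem 2

$1)\Rightarrow2)$: Given $\varepsilon\in(0,1)$, choose $S$ such that $\tau$ is Lipschitz on $[S,\infty)$ and $\dot\tau$ has variation at most $\varepsilon$ there. A sufficiently fine one-sided mollification $r$ of $\tau$ satisfies the first two conditions in (3) for every $T$. The third holds for large $T$, because $1+r\le2(1+\tau)$ and $\underline\sigma(T)\to\infty$.

$2)\Rightarrow3)$: This is Theorem 1.

$3)\Rightarrow1)$: Switches exist, and every nonempty open set of initial functions contains a family $\varphi+s\mathbf 1$ with $s$ in an interval. It therefore suffices to prove the last assertion of the theorem when the integral is finite. In that case $\tau(t)\to\infty$, since $\tau$ is eventually Lipschitz.

Let $g$ be a switch. The box $[p,q]$ is invariant for $\dot z=g(z,w^-)$. The solutions starting at $q$ and at $w^-$ have negative initial velocity, so they decrease to equilibria [4, Proposition 3.2.1]. By uniqueness, both have the same limit, and this limit is strictly below $w^-$. Symmetrically, the solution of $\dot z=g(z,w^+)$ from $p$ tends to a point strictly above $w^+$.

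Choose $c>0$ such that, at time $c$, the solution from $q$ is strictly below $w^-$ and the solution from $p$ is strictly above $w^+$. For some $b_0>0$, these inequalities and condition 1) of Definition 3 persist when $b\mathbf 1$ is added, $|b|\le b_0$.

Consider a solution of (1) with initial function in $[p,q]$. It remains in that box. Call an interval *low* if $x\le w^-$ on it, and *high* if $x\ge w^+$ on it. Comparing with the open-loop solutions on each interval $[t-c,t]$ shows that, for $u\ge t_0$,

$$\sigma([u,v])\text{ is low (high)}\quad\Longrightarrow\quad[u+c,v]\text{ is low (high)}.\tag{12}$$

Take any initial function with values in the interior of $[p,q]$ that is strictly below $w^-$ on the first third of $G_0=[\sigma(t_0),t_0]$ and strictly above $w^+$ on the last third. These functions form a nonempty open set. We show that, for large $t_0$, low intervals occur at arbitrarily late times. The same proof applies to high intervals. Since $w^+\not\le w^-$, this excludes convergence.

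The limit $\gamma=\lim\dot\tau$ exists by regularity, and lies in $[0,1]$ by Assumption 1.

Suppose first that $\gamma>0$. For large $t_0$, we have $|\dot\sigma|\le\theta$ on $[t_0,\infty)$, where $\theta=1-\gamma/2$, and $|G_0|/3\ge c\theta/(1-\theta)$. Every compact interval $I\subset[\sigma(t_0),\infty)$ is the image under $\sigma$ of an interval $[u,v]\subset[t_0,\infty)$. This interval satisfies $u\ge\min I$ and $v-u\ge|I|/\theta$. By (12), a low interval of length at least $c\theta/(1-\theta)$ is followed by one that is at least as long and starts at least $c$ later. The claim follows.

Suppose now that $\gamma=0$. For large $t_0$, we have $\tau\ge1$ and $|\dot\tau|\le\frac12$ on $[\sigma(t_0),\infty)$. Let $G_{k+1}=\sigma^{-1}(G_k)$, with the inverse taken on this half-line. The intervals $G_1,G_2,\dots$ tile $[t_0,\infty)$. The length of $G_k$ is the value of $\tau$ at its right endpoint. Hence $\tau\le\frac32|G_k|$ on $G_k$, and
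$$\frac1{|G_k|}\le3\int_{G_k}\tau^{-2}dt.$$
On $G_{k+1}$, we have $\inf\dot\sigma/\sup\dot\sigma\ge1-2\operatorname{Var}_{G_{k+1}}\dot\tau$. By (12), a low subinterval of $G_k$ with relative length $\lambda_k$ therefore produces a low subinterval of $G_{k+1}$ with relative length
$$\lambda_{k+1}\ge\lambda_k-2\operatorname{Var}_{G_{k+1}}\dot\tau-\frac c{|G_{k+1}|}.$$
Starting from $\lambda_0=\frac13$, we obtain
$$\lambda_k\ge\frac13-2\operatorname{Var}_{[t_0,\infty)}\dot\tau-3c\int_{t_0}^\infty\tau^{-2}dt\ge\frac14$$
for all $k$, provided $t_0$ is large. ∎

### C. Proof of Theorem 3

Constant delays are calm, so Theorem 1 applies to them. Let $\tau$ be nonconstant with period $P$, and let $\Sigma=\sigma^{-1}$. The function $\Sigma(t)-t$ is $P$-periodic and nonconstant. Let it attain its minimum at $\alpha$ and its maximum at $\beta$. Choose $\eta>0$, a positive integer $j$, and $c>4\eta$ such that

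$$\Sigma(\alpha)-\alpha+3\eta\le jP-c\le\Sigma(\beta)-\beta-3\eta.\tag{13}$$

Let $\operatorname{sat}$ be the projection onto $[-1,1]$. Consider the ring $\dot x_i(t)=h\bigl(x_i(t),x_{i-1}(\sigma(t))\bigr)+b$, with indices modulo $n=2N$, where
$$h(x,y)=\max\Bigl\{-\frac{x+c}\eta,\ \min\Bigl\{\operatorname{sat}\frac y\eta,\ \frac{c-x}\eta\Bigr\}\Bigr\}.$$
It satisfies Assumption 2. Take $|b|\le\frac13$ so small that
$$\frac{c+2\eta}{1-|b|}\le c+3\eta,\qquad\frac{c-2\eta}{1+|b|}\ge c-3\eta.$$
The cube $\|x\|\le c+\eta$ is invariant, and $|\dot x_i|\le1+|b|$ in it.

Call a value *high* if it is at least $\eta$, and *low* if it is at most $-\eta$. While the delayed input of node $i$ is high, $\dot x_i\ge1-|b|$ whenever $x_i\le c-\eta$. Suppose this input is high on $[u,v]\subset[t_0,\infty)$, with $v-u\ge3c$. Then $x_i$ becomes high by time $u+c+3\eta$ and satisfies $x_i(v)\ge c-\eta$. By the speed bound, it is high on all of $[u+c+3\eta,\ v+c-3\eta]$.

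Fix an integer $k$ so large that $I=[\alpha,\beta+kP]$ satisfies $|\Sigma(I)|\ge3c$. Let $I'\subset[t_0,\infty)$ be a translate of $I$ by a multiple of $P$. The preceding paragraph and (13) give

$$x_{i-1}\text{ is high on }I'\quad\Longrightarrow\quad x_i\text{ is high on }I'+jP.\tag{14}$$

By symmetry, the same holds for low values.

Consider the open set of initial functions with $|\varphi_i-c|<\eta$ for $1\le i\le N$ and $|\varphi_i+c|<\eta$ for $N<i\le2N$. By induction on $i\le N$, node $i$ stays at or above $c-\eta$ until time $t_0+(i-1)(c-3\eta)$, and stays high until $t_0+i(c-3\eta)$.

Choose $N$ with $N(c-3\eta)\ge|I|+P$. Then node $N$ is high on some $I'$ and, symmetrically, node $2N$ is low on it. By (14), every node is high at arbitrarily late times and low at arbitrarily late times. None of these solutions converges. ∎

### D. Proof of Theorem 4

*Statement 1).* Let $\varphi<\psi$ have bounded solutions, and let $x^s$ be the solution from $\varphi+s(\psi-\varphi)$, $s\in[0,1]$. All these solutions lie in one compact box. It suffices to show that one of them converges, since its limit then lies between the two sides of (2).

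Let $A(t)=D_xg$ and $B(t)=D_yg$ along $x^s$. These matrices are bounded, $A$ is Metzler, and $B\ge0$. The derivative $u=\partial x^s/\partial s$ is nonnegative and solves $\dot u=Au+B\,u\circ\sigma$. Hence $\dot u_i\ge-Lu_i$ for a constant $L$ bounding $A$, and $u>0$.

The integral $\int_0^1u(t)\,ds=x^1(t)-x^0(t)$ is bounded. By Tonelli's theorem, $\int^\infty\|u(t)\|t^{-2}dt<\infty$ for almost every $s$. Fix such an $s$. Then

$$\|u(t)\|\le e^L\int_t^{t+1}\|u\|=O(t^2).\tag{15}$$

Suppose that $x^s$ does not converge. All times below are large. The velocity $v=\dot x^s$ satisfies $\dot v=Av+\dot\sigma B\,v\circ\sigma$ almost everywhere, with $\frac12\le\dot\sigma\le1$. By comparison, a solution of

$$\dot w\ge Aw+\dot\sigma B\,w\circ\sigma\tag{16}$$

that is nonnegative on $[\sigma(t),t]$ stays nonnegative. Thus neither $v\ge0$ nor $v\le0$ holds on any interval $[\sigma(t),t]$, since $x^s$ would then be eventually monotone.

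Define the weighted maximum norm
$$\mu(t)=\max_{t'\in[\sigma(t),t]}\ \max_i\ \frac{|v_i(t')|}{u_i(t')}.$$
Since $\dot\sigma\le1$, the function $u$ satisfies (16). So do $w^\pm=\mu(t)u\pm v$, for fixed $t$. Hence $w^\pm$ stay nonnegative, and $\mu$ is nonincreasing.

Let $T$ be large and $\ell=1+\tau(T)$, and work within $[T/4,T]$. There is a constant $C$, independent of $T$, such that every solution of (16) that is nonnegative from time $\sigma(t)$ on satisfies

$$w\ge e^{-C\ell}\Bigl(\max_{[t,t+\ell]}\|w\|\Bigr)\mathbf 1\qquad\text{on }[t+n\ell,\,t+(n+1)\ell].\tag{17}$$

To see this, note that compactness and irreducibility give $\alpha>0$ with $\sum_{i\notin E,\,j\in E}(A+B)_{ij}\ge\alpha$ for every nonempty proper index set $E$. Suppose that $w_j(t')\ge\omega$ for all $j\in E$. Since $\dot w_j\ge-Lw_j$, both $w_j$ and $w_j\circ\sigma$ are at least $e^{-L\ell}\omega$ on $[t'+\ell-1,t'+\ell]$. On this interval, $Z=\sum_{i\notin E}w_i$ satisfies
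$$\dot Z\ge-LZ+\tfrac\alpha2e^{-L\ell}\omega.$$
Hence some $i\notin E$ has $w_i(t'+\ell)\ge\frac\alpha{2n}e^{-L-L\ell}\omega$. Starting from a component attaining the maximum in (17) and repeating this step $n-1$ times proves (17).

Let $U$ be the maximum of $\|u\|$ on $[t-n\ell,t-(n-1)\ell]$. By (17), $u\ge e^{-C\ell}U\mathbf 1$ on $[t,t+\ell]$. By Gronwall's inequality, after enlarging $C$, we have $\|u\|\le e^{C\ell}U$ on $[t,t+(n+1)\ell]$.

On $[t,t+\ell]$, the velocity $v$ has a positive entry at some time and a negative entry at some time. Therefore both $w^+$ and $w^-$ have maximum norm at least $\mu(t)e^{-C\ell}U$ there. By (17),
$$w^\pm\ge\mu(t)e^{-3C\ell}u\qquad\text{on }[t+n\ell,\,t+(n+1)\ell].$$
It follows that
$$\mu\bigl(t+(n+1)\ell\bigr)\le(1-e^{-3C\ell})\,\mu(t).$$
Iterate this from $T/2$ to $T$. Since $\ell=o(\log T)$, we get $\mu(T)\le e^{-\sqrt T}$ for all large $T$. By (15), $\|v\|\le\mu\|u\|$ is integrable. Hence $x^s$ converges, a contradiction.

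*Statement 2).* Let $F$ be smooth, odd and nondecreasing, with $F(y)=1$ for $y\ge\frac1{10}$. Put $a=4/c$ and $h=1/(8a)$, and consider
$$\dot x(t)=a\bigl(F(x(\sigma(t)))-x(t)\bigr).$$
All solutions are bounded. Let $\Phi(t)=1-e^{-at}$, so that $|\Phi(t)|\ge\frac1{10}$ for $|t|\ge h$. The measure $\nu=d(F\circ\Phi)$ is nonnegative, has mass 2, and is supported in $[-h,h]$. Define $\lambda$ by $e^{a\lambda}=\int e^{az}d\nu(z)$. Then $a\lambda\ge\log2-\frac18$, so $\lambda>2h$.

For large $t$, the inverse $\Sigma=\sigma^{-1}$ satisfies

$$c\log t\le\Sigma(t)-t=c\log t+o(1),\qquad\dot\Sigma(t)=1+\frac ct+O\Bigl(\frac{\log t}{t^2}\Bigr).\tag{18}$$

Let $t_0$ be large. Choose $s_0$ and $s_1$ within distance 1 of the points one quarter and three quarters of the way along $[\sigma(t_0),t_0]$, and take

$$\varphi(t)=\min\{\Phi(t-s_0),\,-\Phi(t-s_1)\}.\tag{19}$$

We construct the later zeros $s_2,s_3,\dots$ of the solution. Put $\theta_k=(s_{k+1}-s_k)/(c\log s_k)$. The induction hypothesis at step $k$ is that $\theta_0,\dots,\theta_k\in[\frac14,\frac34]$ and that $(-1)^kx(t)$

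- equals $\Phi(t-s_k)$ on $[s_k-h,s_k+h]$,
- is at least $\frac1{10}$ on $[s_k+h,s_{k+1}-h]$, and
- equals $-\Phi(t-s_{k+1})$ on $[s_{k+1}-h,\Sigma(s_k-h)]$.

This holds for $k=0$. All error terms below are uniform in $k$, and $o(1)$ refers to $t_0\to\infty$. By symmetry, we may take $k$ even in the induction step.

The input $Y(t)=F(x(\sigma(t)))$ rises from $-1$ to $1$ on $[\Sigma(s_k-h),\Sigma(s_k+h)]$ and then equals $1$ until $\Sigma(s_{k+1}-h)$. We have
$$\frac d{dt}\bigl[e^{at}(x-Y)\bigr]=-e^{at}\dot Y.$$
Integrating over the rise shows that $x(t)=\Phi(t-s_{k+2})$ on $[\Sigma(s_k+h),\Sigma(s_{k+1}-h)]$, where
$$e^{as_{k+2}}=\int e^{a\Sigma(s_k+z)}d\nu(z)-e^{as_{k+1}}.$$
Since $\theta_k\le\frac34$, (18) gives $a(\Sigma(s_k)-s_{k+1})\ge\log s_k$. The right-hand side above is therefore positive, and

$$s_{k+2}=\Sigma(s_k)+\lambda+O(1/s_k).\tag{20}$$

Because $\lambda>2h$ and $\theta_k\ge\frac14$, the interval $[s_{k+2}-h,s_{k+2}+h]$ lies inside $[\Sigma(s_k+h),\Sigma(s_{k+1}-h)]$. During the rise of $Y$, we have $x\le1-2e^{-1/4}+o(1)<-\frac1{10}$. Thus the three listed properties hold at step $k+1$.

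It remains to control $\theta_{k+1}$. We have $\theta_0=\frac12+o(1)$, and (18) and (20) give $\theta_1=\frac12+o(1)$. For $j\le k-1$, they also give
$$s_{j+3}-s_{j+2}=\Bigl(1+\frac c{s_j}\Bigr)(s_{j+1}-s_j)+O(1/s_j),\qquad\log s_{j+2}=\Bigl(1+\frac c{s_j}\Bigr)\log s_j+O(1/s_j).$$
Hence $\theta_{j+2}=\theta_j+O\bigl(1/(s_j\log s_j)\bigr)$. Since $s_{j+1}-s_j$ is comparable to $\log s_j$, the sum of these errors is
$$O\Bigl(\int_{s_0}^\infty\frac{dt}{t\log^2t}\Bigr)=O(1/\log s_0).$$
For large $t_0$, this keeps $\theta_{k+1}$ in $[\frac14,\frac34]$ and completes the induction.

Every initial function (19) therefore gives $\limsup x\ge\frac1{10}$ and $\liminf x\le-\frac1{10}$. Decreasing $s_0$ and increasing $s_1$ increases (19) strictly. We obtain a strictly increasing family of initial functions, none of whose solutions converges. ∎
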